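# A Bounded Window of Gradients Cannot Give the Rate O(1/k²) at Every Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for smooth convex minimization whose step is a linear combination of the last $m$ gradients. The coefficients are arbitrary real numbers and may depend on the whole objective function. No line search, sign condition or descent property is assumed. We construct one smooth convex function on a Hilbert space on which, for every $m$, no such sequence satisfies $f(x_k)-f^*=O(k^{-2})$. The rate is missed, along a subsequence, by a small power of $k$ that depends on $m$. For sequences that stay in the initial level set, we prove a corresponding worst-case lower bound in finite dimension for every large horizon. On strictly convex quadratics, two gradients suffice for the rate $O(k^{-2})$.

**Keywords:** Conjugate gradient method; Gradient memory; Acceleration; Lower complexity bound

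## I. INTRODUCTION

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is convex and its gradient $g$ is $L$-Lipschitz. We write $g_k=g(x_k)$ and $f^*=\min f$. A line search method has the form

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

Conjugate gradient methods [1] take $d_k=-g_k+\beta_kd_{k-1}$. Building on the parameters of Wei et al. [2] and Zhang [3], Sui [4] proposed the direction

$$d_k=-\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kg_{k-1}, \tag{3}$$

which satisfies $g_k^Td_k=-\|g_k\|^2$ under every line search. In (3) the previous gradient takes the place of the previous direction. This raises the question whether some choice of $\alpha_k$ and $\beta_k$, or the use of more past gradients, can give the speed that the previous direction provides.

The standard of comparison is Nesterov's method [5]. At the points where it evaluates gradients, it reads

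$$x_{k+1}=x_k-\frac{1+\beta_k}{L}g_k+\frac{\beta_k}{L}g_{k-1}+\beta_k(x_k-x_{k-1}).$$

These points satisfy $f(x_k)-f^*=O(k^{-2})$ [6], which is optimal for first-order methods [7]. So two gradients together with the previous step are enough.

Without the previous step, much is known about gradient descent with step sizes fixed in advance. For a given horizon $N$ the optimal rate is $N^{-p}$ with $p=\log_2(1+\sqrt2)$ [8, 9]. If the guarantee must hold at every iterate, as asked in [10], the optimal exponent is $2p/(1+p)$ [11, 12]. Such bounds need not survive adaptivity: Divilkovskiy [13] recently beat the exponent $p$ with adaptive step sizes.

For methods with memory, Arjevani and Shamir [14] excluded acceleration when the coefficients are oblivious and constant in time. Kuruzov, Dorofeev and Gasnikov [15] showed that exact minimization over a short window of gradients and steps is not accelerated on strongly convex functions. None of these lower bounds applies to freely chosen coefficients.

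In this paper we allow every sequence whose steps lie in the span of the last $m$ gradients. For an explicit $\delta_m>0$, we show that on one fixed smooth convex function on a Hilbert space no such sequence has $f(x_k)-f^*=O(k^{-p})$ with $p>2-\delta_m$ (Theorem 2). We also show that, for large $N$, sequences staying in the initial level set have worst-case error at least $N^{-2+\delta_m}L\|x_0-x^*\|^2$ after $N$ steps (Theorem 1). In this sense no fixed number of recent gradients can replace the previous direction. The exponent $\delta_m$ is very small. Methods that guarantee only the iterate at one prescribed horizon, with unrestricted values before it, are not covered.

The construction uses several known ingredients: the tridiagonal quadratic of the classical lower bound [16], the reduction of a method to its coefficient sums on a linear piece (see [17]), and thresholds that punish long steps [10, 18]. The new step is a pigeonhole argument over nested thresholds, which handles coefficients of any sign and size.

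## II. ALGORITHM AND ITS LOWER BOUND

We use two conditions. The first concerns the function and the second the sequence.

**H1:** The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**H2:** For given $N$ and $K\ge1$, we have $f(x_k)-f^*\le K(f(x_0)-f^*)$ for all $k\le N$.

**Algorithm 1: Method with a Window of $m$ Gradients**

Step 0: Take an initial point $x_0$ and set $k:=0$;

Step 1: Choose any real numbers $c_{k,0},\dots,c_{k,m-1}$, with $c_{k,i}=0$ for $i>k$;

Step 2: Set

$$x_{k+1}=x_k-\sum_{i=0}^{m-1}c_{k,i}\,g_{k-i}; \tag{4}$$

Step 3: Set $k:=k+1$ and go to Step 1.

**Remark 1.** The method (2), (3) is an instance with $m=2$, for any $\alpha_k$ and $\beta_k$. Our bounds hold for every sequence of the form (4). The coefficients may therefore be random, or be found by unlimited computation with $f$. Condition H2 holds with $K=1$ for every descent method and for the nonmonotone line search of [19].

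Take $x_0=0$ and fix the coefficients of one run. The *response* to a scalar sequence $\chi$ is the sequence $w$ given by

$$w(0)=0,\qquad w(k+1)-w(k)=\sum_{i=0}^{m-1}c_{k,i}\,\chi(k-i). \tag{5}$$

All scalar sequences are extended by zero to negative indices. Each coordinate of $x_k$ is minus the response to the same coordinate of the gradient. We use the window only through the following consequence of (5).

**(W)** If two sequences agree at the indices $k-m+1,\dots,k$, then their responses have the same increment from $k$ to $k+1$.

The response $S_k$ to the constant sequence $1$ is called the *clock*. It need not be monotone. Put

$$T(\ell)=\min\{k: S_k>\ell\},$$

with $T(\ell)=\infty$ if there is no such $k$.

Let $\psi(r)$ be $0$ for $r\le0$, $r^2/2$ for $0\le r\le1$, and $r-1/2$ for $r\ge1$. It is convex and nondecreasing, $r-1/2\le\psi(r)\le\max(r,0)$, and $\psi'=1$ on $[1,\infty)$. For $y\in R^n$ put $y_{n+1}=0$ and

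$$E(y)=\sum_{i=1}^n(y_i-y_{i+1})^2,\qquad \nu(y)=\sqrt{1+E(y)}-1,\qquad Q(y)=2\nu(y)-\frac{y_1}{\sqrt n}.$$

These functions are convex. Since $|y_1|\le\sqrt{nE(y)}$, we have

$$\sqrt E-1\le\nu\le\sqrt E,\qquad \sqrt E-2\le Q\le3\sqrt E. \tag{6}$$

**Lemma 1.** Let $y\in R^n$ be a block of variables whose part of $g_k$ is

$$\mu_k\nabla E(y(k))-\chi(k)e_1/\sqrt n,$$

where the $\mu_k$ are arbitrary reals. Suppose $\chi(k)=0$ for $k<t_0$, and let $w$ be the response to $\chi$. Then

$$|w(k)|\le n^{1/2}(k-t_0)^{3/2}\sqrt{E(y(k))}\qquad(t_0\le k\le t_0+n).$$

In particular, $|w(k)|\le n^2\sqrt{E(y(k))}$ for all $k\le t_0+n$.

**Proof:** By induction, $y(k)=0$ for $k\le t_0$, and afterwards $y(k)$ is supported on its first $r=k-t_0$ coordinates. The entries of $\nabla E(y)$ sum to $2y_n$, which vanishes at all iterations before $t_0+n$. Summing (4) over the block therefore gives $\sum_iy_i(k)=w(k)/\sqrt n$ for $k\le t_0+n$. Finally,

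$$\Big|\sum_iy_i\Big|=\Big|\sum_{i\le r}i(y_i-y_{i+1})\Big|\le r^{3/2}\sqrt{E(y)}.\qquad\square$$

We now construct the hard function. Fix $m$ and let $N$ be large. The symbols $\asymp$, $O$ and $o$ refer to $N\to\infty$, with constants depending only on $m$. Put

$$J=m2^{m+1},\qquad \gamma=4^{-J-3},\qquad X=2\lceil N^\gamma\rceil,\qquad H=N^2/X,\qquad P=X^3N^2.$$

For $0\le j\le J$ define

$$q_j=X^{11\cdot4^j},\quad \tau_j=\frac{H}{40q_j},\quad n_j=\Big\lceil\frac{4^JN}{q_j}\Big\rceil,\quad W_j=\frac{\tau_j^2}{Pq_j},\quad \Lambda_j=\frac{n_j^2}{W_j}.$$

Also put

$$\eta_0=\frac1{\Lambda_0},\qquad \eta_j=\frac1{X\Lambda_j^2}\ \ (j\ge1),\qquad \sigma_j=\frac{n_j^2}{\sqrt{\eta_j}}\ \ (j\ge 0).$$

Since $q_J\asymp N^{11/64}$, we have

$$\tau_j\asymp\frac{N^2}{Xq_j},\qquad n_j\asymp\frac N{q_j},\qquad W_j\asymp\frac{N^2}{X^5q_j^3},\qquad \Lambda_j\asymp X^5q_j,$$

$$\sigma_0\asymp\frac{N^2X^{5/2}}{q_0^{3/2}},\qquad \sigma_j\asymp\frac{N^2X^{11/2}}{q_j}\ \ (j\ge1).$$

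Using $q_0=X^{11}$ and $q_j=q_{j-1}^4$, we obtain for large $N$

$$1\le W_j\le\tau_j,\qquad 2n_0^2\le\tau_0,\qquad \sum_{j\ge1}q_j\sqrt{\eta_j}=o(1), \tag{7}$$

$$\sigma_0=o(\tau_0),\qquad \sigma_j=o(W_i)\quad(0\le i<j\le J). \tag{8}$$

Divide $[H,2H]$ into $q_j$ equal intervals, called the *cells of generation $j$*. A cell $a$ of generation $j$ is $[\ell_a,\ell_a+40\tau_j]$. We write $\tau_a,n_a,\eta_a,\dots$ for the parameters of its generation. We write $b\prec a$ if $b$ is a proper subcell of $a$ and both have generation at least $1$.

The variables and their weights are as follows.

| Variable | Index set | Weight |
|---|---|---|
| $s\in R$ | one | $1$ |
| $u\in R^N$ | one | $H$ |
| $s_a\in R$ | all cells | $1/q_a$ |
| $y_a\in R^{n_a}$ | cells of generation $0$ | $P\eta_0$ |
| $y_b\in R^{n_b}$ | cells of generation $\ge1$ | $P$ |
| $z_{\circ b}\in R^{n_b}$ | cells of generation $\ge1$ | $P\eta_b$ |
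| $z_{ab}\in R^{n_b}$ | pairs $b\prec a$ | $P\eta_b$ |

The squared norm is the weighted sum of squares. Thus a component of the gradient is the partial derivative divided by the weight. After rescaling the coordinates, this is a Euclidean space of dimension $O(N)$.

Put $\phi_a=(s_a-\ell_a)/\tau_a$ and define

$$\Theta_{\circ b}=\nu(\Lambda_by_b)+Q(z_{\circ b}),\qquad \Theta_{ab}=\phi_b+Q(z_{ab}),\qquad \rho_a=\sum_{b\prec a}\eta_b\psi(\Theta_{ab}),$$

$$\Phi_a=\begin{cases}\phi_a+Q(y_a),&a\text{ of generation }0,\\ \phi_a-7+Q(y_a)+\rho_a,&a\text{ of generation }\ge1.\end{cases}$$

Let

$$\begin{aligned}G={}&\eta_0\sum_{\text{gen. }0}\big[\psi(\Phi_a)+E(y_a)\big]+\sum_{\text{gen. }\ge1}\big[\psi(\Phi_b)+E(y_b)\big]\\&+\sum_{\text{gen. }\ge1}\eta_b\big[\psi(\Theta_{\circ b})+E(z_{\circ b})\big]+\sum_{b\prec a}\eta_bE(z_{ab}).\end{aligned}$$

Every term of $G$ is nonnegative. With $A=3J+4$ and $B=A+3$, set

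$$F=-s+\tfrac12\max(s-BH,0)^2+H\Big(E(u)-\frac{u_1}{\sqrt N}\Big)-\sum_a\frac{s_a}{q_a}+PG,$$

$$f=H\,\psi(F/H+B). \tag{9}$$

**Remark 2.** The coordinate $s$ forces a fast method to drive the clock across $[H,2H]$. Each term $\psi(\Phi_b)$ is a wall that the clock meets on the way, and the method can pass it only by giving weight to its gradient. The terms containing $\Theta$ are detectors. By Lemma 1, a detector that became active recently cannot receive a large weight unless $G$ becomes large. We shall use the bounded window to show that some detector does receive such a weight.

**Lemma 2.** For large $N$, the function $f$ satisfies H1 with $f^*=0$, $L=O(1)$ and $R=BH$. Moreover, $f(0)\le BH$ and

$$f\ge\tfrac12HE(u)+\tfrac12PG-(A+1)H. \tag{10}$$

**Proof:** Convexity follows because $\psi$ is convex and nondecreasing.

By (6), $\psi(\Phi_a)\ge\phi_a-19/2$ for every cell. Hence $s_a\le3H+\tau_a\psi(\Phi_a)$. We have $\tau_a/q_a\le P/2$. By (7) we also have $\tau_0/q_0\le\tau_0^2/(2q_0n_0^2)=P\eta_0/2$. Therefore

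$$\sum_a s_a/q_a\le3(J+1)H+PG/2.$$

Since $E(u)-u_1/\sqrt N\ge E(u)/2-1/2$, it follows that

$$F\ge\max\{-s,\,-BH-\tfrac12\}+\tfrac12HE(u)+\tfrac12PG-AH. \tag{11}$$

This gives (10).

At the point with $s=BH$ and all other variables zero, $F=-BH$ and $f=0$. So this point is a minimizer at distance $BH$ from the origin. Also $F(0)=0$, so $f(0)\le BH$.

For smoothness, restrict all functions to a line with direction $h$. Their first derivatives are locally Lipschitz, so we may use second derivatives almost everywhere. For a convex function $\xi$ on the line put $\Gamma(\xi)=(\xi')^2+\xi''$. Then:

- $\Gamma(\psi\circ\xi)\le2\Gamma(\xi)$;
- $\Gamma(\xi_1+\xi_2+\xi_3)\le3\sum_i\Gamma(\xi_i)$;
- $\Gamma(\sum_i\lambda_i\xi_i)\le\sum_i\lambda_i\Gamma(\xi_i)$ whenever $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$.

Let $|\cdot|$ be the unweighted norm. Since $E(h_y)\le4|h_y|^2$, we have $\Gamma(Q(y))=O(|h_y|^2)$ and $\Gamma(\nu(\Lambda y))=O(\Lambda^2|h_y|^2)$. Also $\Gamma(\phi_a)=h_{s_a}^2/\tau_a^2$.

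For large $N$, the sum of $\eta_b$ over all cells of generation at least $1$ is at most $1$. For these cells $J\eta_b\le1$ and $\eta_b\Lambda_b^2\le1$, and each lies in fewer than $J$ cells $a\succ b$. Thus $G''$ is at most a constant times

$$\sum_a\frac{h_{s_a}^2}{\tau_a^2}+\eta_0\sum_{\text{gen. }0}|h_{y_a}|^2+\sum_{\text{gen. }\ge1}\big(|h_{y_b}|^2+\eta_b|h_{z_{\circ b}}|^2\big)+\sum_{b\prec a}\eta_b|h_{z_{ab}}|^2.$$

As $P/\tau_a^2=1/(q_aW_a)\le1/q_a$, we get $PG''=O(\|h\|^2)$. Hence $\nabla F$ is Lipschitz with a constant $L_F=O(1)$.

The second derivative of the outer $\psi$ in (9) vanishes unless $F\le-(B-1)H$. In that region (11) gives

$$\|\nabla F\|^2\le2L_F(F-\inf F)\le2L_F(A+2)H.$$

Therefore $f''\le(2A+5)L_F\|h\|^2$. $\square$

The gradient of $f$ is a scalar multiple of the gradient of $F$. So a sequence generated by Algorithm 1 for $f$ is also generated by Algorithm 1 for $F$. From now on, the coefficients, the responses and the clock refer to $F$. Along the sequence define

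$$\chi_a=\psi'(\Phi_a),\qquad \chi_{\circ b}=\psi'(\Theta_{\circ b}),\qquad \chi_{ab}=\chi_a\,\psi'(\Theta_{ab}),$$

and let $w_a$, $w_{\circ b}$, $w_{ab}$ be the responses to these sequences.

**Lemma 3.** Let $b$ be a cell.

(i) At every iteration,

$$\phi_b=\frac{S_k-\ell_b}{\tau_b}-\frac{w_b}{n_0^2}\qquad\text{in generation }0,$$

$$\phi_b=\frac{S_k-\ell_b}{\tau_b}-\frac{w_b+\eta_b\sum_{a\succ b}w_{ab}}{W_b}\qquad\text{in generations }\ge1.$$

(ii) The numbers $\chi_b$, $\chi_{\circ b}$ and $\chi_{ab}$ vanish for $k<T(\ell_b)$. Also $G(x_k)=0$ for $k<T(H)$.

(iii) For $k\le T(\ell_b)+n_b$,

$$|w_b|\le n_b^2\sqrt{E(y_b)},\qquad |w_{\circ b}|\le n_b^2\sqrt{E(z_{\circ b})},\qquad |w_{ab}|\le n_b^2\sqrt{E(z_{ab})}.$$

**Proof:** In generation $0$, the $s_b$-component of $\nabla F$ is $-1+(\tau_0\eta_0/W_0)\chi_b$. In the other generations it is

$$-1+\frac{\tau_b}{W_b}\Big(\chi_b+\eta_b\sum_{a\succ b}\chi_{ab}\Big).$$

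Taking responses and using $\eta_0/W_0=1/n_0^2$ gives (i).

The gradients of $E(y)$, $\nu(y)$ and $\nu(\Lambda y)$ are all multiples of $\nabla E(y)$. Hence the blocks $y_b$, $z_{\circ b}$ and $z_{ab}$ have the form required in Lemma 1, with $\chi=\chi_b$, $\chi_{\circ b}$ and $\chi_{ab}$ respectively.

We prove (ii) by induction on $k<T(\ell_b)$, simultaneously for all cells $b'\subseteq b$. Suppose that $\chi_{b'}$, $\chi_{\circ b'}$ and $\chi_{ab'}$ vanished before iteration $k$. Then $y_{b'}$, $z_{\circ b'}$ and $z_{ab'}$ are zero at iteration $k$, and $s_{b'}=S_k\le\ell_{b'}$. Thus $\Theta_{\circ b'}$, $\Theta_{ab'}$ and $\Phi_{b'}$ are nonpositive, which completes the induction. For $k<T(H)$ this applies to every cell, so $G(x_k)=0$.

Part (iii) now follows from Lemma 1. $\square$

The next lemma is the main step.

**Lemma 4.** For large $N$, if $T(2H)\le N$, then $G(x_k)>1$ for some $k$ with $T(H)\le k\le T(2H)$.

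**Proof:** Suppose not. By Lemma 3(ii), $G(x_k)\le1$ for all $k\le T(2H)$. Every iteration considered below lies in this range.

*Consequences of $G\le1$.* Let $b$ have generation at least $1$. Then $E(y_b)\le1$, and $E(z_{\circ b})$ and $E(z_{ab})$ are at most $1/\eta_b$. From $\psi(\Phi_b)\le1$ and (6),

$$\phi_b\le21/2. \tag{12}$$

Hence $\psi(\Theta_{ab})\le11+3/\sqrt{\eta_b}$. By (7), every $\rho_a$ is then at most $1$.

If $\chi_b>0$, then $0<\Phi_b\le\phi_b-7+3+1$, so $\phi_b>3$. Since $Q\ge-2$, we conclude that

$$\chi_b(k)>0\quad\Longrightarrow\quad\psi'(\Theta_{ab})=1\text{ at iteration }k\text{, for every }a\succ b. \tag{13}$$

*Choice of the cells.* Call $T(\ell_a+40\tau_a)-T(\ell_a)$ the duration of the cell $a$. Durations add over adjacent cells. Choose a cell $a_0$ of generation $0$ with duration at most $N/q_0$.

The third quarter of a cell of generation $j-1$ consists of $q_j/(4q_{j-1})$ cells of generation $j$. So we can successively choose a cell $a_j$ of generation $j$ in the third quarter of $a_{j-1}$, with duration at most $4^jN/q_j\le n_j$.

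Let $t$ be the first iteration at which the clock exceeds the midpoint of $a_J$. For every $b=a_j$ we have

$$S_t>\ell_b+20\tau_b,\qquad t\le T(\ell_b)+n_b. \tag{14}$$

In particular, for $b=a_j$ with $j\ge1$, Lemma 3(iii) gives

$$|w_{\circ b}(k)|\le\sigma_j,\qquad |w_{ab}(k)|\le\sigma_j\qquad(k\le t). \tag{15}$$

*Claim 1. The values $S_{t-m},\dots,S_t$ have range at least $\tau_0$.*

Write $a=a_0$, $\ell=\ell_a$ and $\tau=\tau_0$. For $k\le T(\ell+40\tau)$, Lemma 3 and (6) give

$$|w_a|\le\sigma_0,\qquad \Phi_a\ge\frac{S_k-\ell}{\tau}-2.$$

So in this range $\chi_a(k)=1$ whenever $S_k\ge\ell+3\tau$.

We have $S_t>\ell+20\tau$, while $S_k\le\ell+30\tau$ for $k<t$. If the claim fails, then $S_{t-m},\dots,S_t$ all lie between $\ell+19\tau$ and $\ell+31\tau$. Let $t'$ be the first iteration after $t$ at which the clock leaves $[\ell+3\tau,\ell+40\tau]$. Then $t'\le T(\ell+40\tau)$, and $\chi_a=1$ at the iterations $t-m,\dots,t'-1$. By (W),

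$$|w_a(t')-w_a(t)|=|S_{t'}-S_t|\ge9\tau.$$

The left side is at most $2\sigma_0$, which contradicts (8).

*Claim 2. For each $j=1,\dots,J$ there is $k_j\in\{t-2m,\dots,t-1\}$ such that*

$$w_{a_j}(k_j+1)-w_{a_j}(k_j)\ge W_j/m. \tag{16}$$

Write $b=a_j$. By (15),

$$\frac{\eta_b\sum_{a\succ b}|w_{ab}(t)|}{W_b}\le J\sqrt{\eta_b}\,\Lambda_b=\frac J{\sqrt X}\le1.$$

Lemma 3(i), (12) and (14) now give $w_b(t)\ge8W_b$.

For $k\le t$, Lemma 3(iii) and (6) give

$$\Theta_{\circ b}\ge\Lambda_b\sqrt{E(y_b)}-3\ge|w_b|/W_b-3.$$

Suppose that $w_b\ge4W_b$ at all the iterations $t-2m,\dots,t$. Then $\chi_{\circ b}=1$ at all of them. By (W), the difference $w_{\circ b}(k)-S_k$ is constant for $t-m\le k\le t$. Claim 1 and (15) then give $\tau_0\le2\sigma_j$. This is impossible, because $\sigma_j=o(W_0)$ and $W_0\le\tau_0$.

So $w_b$ rises from below $4W_b$ to at least $8W_b$ within $2m$ steps, and (16) follows.

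*Conclusion.* Give generation $j$ the label $(k_j,I_j)$, where

$$I_j=\{k:\ k_j-m<k\le k_j,\ \chi_{a_j}(k)>0\}.$$

The set $I_j$ is nonempty by (5) and (16). Hence there are at most $2m(2^m-1)<J$ labels, and two generations $1\le i<j\le J$ have the same label.

Put $a=a_i$, $b=a_j$ and $k=k_i=k_j$. Among the iterations $k-m+1,\dots,k$, wherever $\chi_a>0$ we also have $\chi_b>0$. By (13), $\chi_{ab}=\chi_a$ at all these $m$ iterations. Now (W), (16) and (15) give

$$\frac{W_i}{m}\le w_a(k+1)-w_a(k)=w_{ab}(k+1)-w_{ab}(k)\le2\sigma_j.$$

This contradicts (8). $\square$

We can now state the lower bounds. Put

$$\delta_m=4^{-m2^{m+1}-4}.$$

**Theorem 1.** For every $m\ge1$ there is $N_0(m)$ with the following property. For all $N\ge N_0(m)$ and $L,R>0$, there are a function $f$ on a Euclidean space of dimension $O(N)$ and a point $x_0$, satisfying H1, such that both statements below hold.

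(a) Every sequence generated by Algorithm 1 satisfies

$$\max_{1\le k\le N}k^2\big(f(x_k)-f^*\big)\ge N^{\delta_m}LR^2.$$

(b) Every such sequence that satisfies H2 with $K=N^{\delta_m}$ has, for all $k\le N$,

$$f(x_k)-f^*\ge\frac{LR^2}{N^{2-\delta_m}},\qquad \|g_k\|\ge\frac{LR}{N^{2-\delta_m}}.$$

**Proof:** Rescaling the variable and the function preserves the form (4). So it suffices to treat the function (9), for which $L=O(1)$ and $R=O(H)$. Note that $X\ge N^{4\delta_m}$.

*Case 1: $T(2H)>N$.* By induction, $s(k)=S_k\le2H$ for $k\le N$, and the $s$-component of $\nabla F$ is $-1$. By (11), $F(x_k)\ge-(B-1)H$. Hence $\nabla f=\nabla F$ at these points, and

$$f(x_k)\ge H/2,\qquad \|g_k\|\ge1\qquad(k\le N). \tag{17}$$

*Case 2: $T(2H)\le N$.* By Lemma 4 and (10), some $k$ with $T(H)\le k\le N$ satisfies

$$f(x_k)\ge P/4=X^4H/4. \tag{18}$$

Since $f(x_0)\le BH$, inequality (18) violates H2. So under H2 we are in Case 1. As $H=N^2/X$, (17) then gives (b) for large $N$.

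For (a), it suffices to find $k\le N$ with $k^2f(x_k)\ge XH^2/4$. In Case 1 take $k=N$. In Case 2 with $T(H)\ge N/X^2$, take $k$ from (18). Then

$$k^2f(x_k)\ge\frac{N^2H}{4}=\frac{XH^2}{4}.$$

It remains to treat $T(H)<N/X^2$. Take $k=T(H)$. Lemma 1, applied to the block $u$ with $\chi\equiv1$ and $t_0=0$, gives

$$E(u(k))\ge\frac{H^2}{Nk^3}\ge X^4.$$

By (10), $f(x_k)\ge HE(u(k))/4$ for large $N$. Therefore

$$k^2f(x_k)\ge\frac{H^3}{4Nk}\ge\frac{XH^2}{4}.\qquad\square$$

The functions of Theorem 1 can be combined into one function that works for all windows.

**Theorem 2.** There is a function $f$ on the Hilbert space $\ell^2$, satisfying H1 with $L=1$ and $x_0=0$, with the following property. For every $m\ge1$, every sequence generated by Algorithm 1 from $x_0$, and every $p>2-\delta_m$,

$$\limsup_{k\to\infty}\ k^p\big(f(x_k)-f^*\big)=\infty.$$

**Proof:** For each pair $(m,r)$ with $r\ge1$ and $2^r\ge N_0(m)$, let $f_{m,r}$ be the function of Theorem 1 with $N=2^r$, $L=1$, $R=1/(mr)$, initial point $0$ and minimum value $0$. On the Hilbert sum of their spaces define

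$$f(x)=\sum_{m,r}f_{m,r}(x_{m,r}).$$

The minimizers of the summands form a vector $x^*$ of finite norm, and

$$0\le f_{m,r}(x_{m,r})\le\tfrac12\|x_{m,r}-x^*_{m,r}\|^2.$$

Hence $f$ is finite and convex, its gradient is $1$-Lipschitz, and $f^*=0$.

The component $(m,r)$ of a sequence of the form (4) is a sequence of the same form for $f_{m,r}$. We may assume $p\le2$. By Theorem 1(a),

$$\max_{1\le k\le2^r}k^pf(x_k)\ge\frac{2^{r(p-2+\delta_m)}}{m^2r^2}.$$

The right side tends to infinity with $r$. So the sequence $k^pf(x_k)$ is unbounded. $\square$

## III. QUADRATIC FUNCTIONS AND OPEN CASES

The classical lower bound uses a quadratic function. Our bounds cannot be obtained in that way. The next statement combines Chebyshev polynomials with Horner's rule.

**Proposition 1.** Let $f$ be a strictly convex quadratic on $R^n$ satisfying H1. There is a sequence generated by Algorithm 1 with $m=2$ such that $f(x_k)$ is nonincreasing and $f(x_k)-f^*\le4LR^2/k^2$ for all $k\ge1$.

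**Proof:** Let $M$ be the Hessian. For $r\ge1$ define the polynomial $p_r$ of degree $r$ by

$$p_r(L\sin^2\theta)=\frac{\sin((2r+1)\theta)}{(2r+1)\sin\theta}.$$

Then $p_r(0)=1$. On $(0,L]$ we have $|p_r|<1$ and $\lambda p_r(\lambda)^2\le L/(2r+1)^2$.

If $x_0\ne x^*$, the point $x^+=x^*+p_r(M)(x_0-x^*)$ therefore satisfies

$$\|x^+-x^*\|<\|x_0-x^*\|,\qquad f(x^+)<f(x_0),\qquad f(x^+)-f^*<\frac{LR^2}{(2r+1)^2}. \tag{19}$$

Write $x^+-x_0=\sum_{i<r}b_iM^ig_0$, and put $\bar v_k=\sum_{i\le k}b_{r-1-k+i}M^ig_0$. A small perturbation of the $b_i$ preserves (19) and makes every $g_0^T\bar v_k$ nonzero. Define

$$v_0=b_{r-1}g_0,\qquad v_k=\frac{g_k-g_{k-1}}{t_{k-1}}+b_{r-1-k}\,g_k,\qquad x_{k+1}=x_k+t_kv_k,$$

where $t_k=-\varepsilon\,\mathrm{sign}(g_0^T\bar v_k)$ for $k<r-1$, and $t_{r-1}=1$.

The quotient equals $Mv_{k-1}$. So $v_k\to\bar v_k$ and $x_r\to x^+$ as $\varepsilon\to0$. For small $\varepsilon$, every step decreases $f$ and $x_r$ satisfies (19).

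Now run such phases with $r=1,2,4,\dots$, staying at $x^*$ if it is reached. For $2r-1\le k\le4r-2$ the error is at most $LR^2/(2r+1)^2\le4LR^2/k^2$. $\square$

**Remark 3.** The results have four limits.

1. They concern the points at which the gradients in (4) are evaluated. Without H2 they do not bound the best iterate, or the last iterate of a method designed for one horizon.
2. They concern convex functions. We have not proved a version for strongly convex functions.
3. We have not optimized $\delta_m$, and we do not know whether it can be chosen independent of $m$.
4. Methods that store previous steps, such as the supermemory gradient method of Cragg and Levy [20], are in general not of the form (4) for any fixed $m$.

## REFERENCES

[1] Hestenes M.R., Stiefel E., Methods of conjugate gradients for solving linear systems. Journal of Research of the National Bureau of Standards, 1952, 49, 409-436.

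[2] Wei Z.X., Yao S., Liu L., The convergence properties of some new conjugate gradient methods. Applied Mathematics and Computation, 2006, 183, 1341-1350.

[3] Zhang L., An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation. Applied Mathematics and Computation, 2009, 215, 2269-2274.

[4] Sui Q., An improved conjugate gradient method and it's global convergence. Applied Mathematical Sciences, 2011, 5(50), 2483-2490.

[5] Nesterov Yu., A method of solving a convex programming problem with convergence rate O(1/k²). Doklady Akademii Nauk SSSR, 1983, 269, 543-547.

[6] Kim D., Fessler J.A., Optimized first-order methods for smooth convex minimization. Mathematical Programming, 2016, 159, 81-107.

[7] Nemirovsky A.S., Yudin D.B., Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[8] Altschuler J.M., Parrilo P.A., Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. Mathematical Programming, 2025, 213, 1105-1118.

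[9] Jeong Y., Hong Y., Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[10] Kornowski G., Shamir O., Open problem: Anytime convergence rate of gradient descent. Conference on Learning Theory, 2024.

[11] Zhang Z., Lee J.D., Du S.S., Chen Y., Anytime acceleration of gradient descent. Conference on Learning Theory, 2025.

[12] Ye Y., Liu K., Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

[13] Divilkovskiy M., Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.

[14] Arjevani Y., Shamir O., On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529, 2016.

[15] Kuruzov I., Dorofeev I., Gasnikov A., Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[16] Nesterov Yu., Introductory Lectures on Convex Optimization. Kluwer, 2004.

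[17] Vernimmen P., Glineur F., Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.

[18] Ma J., Chen Y., A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[19] Grippo L., Lampariello F., Lucidi S., A nonmonotone line search technique for Newton's method. SIAM Journal on Numerical Analysis, 1986, 23, 707-716.

[20] Cragg E.E., Levy A.V., Study on a supermemory gradient method for the minimization of functions. Journal of Optimization Theory and Applications, 1969, 4, 191-205.
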